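# The size of exact quadratic programs for convex regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares estimators for convex regression are computed by a quadratic program with one constraint for each ordered pair of the $n$ design points. We ask how many constraints are needed if the program may use any auxiliary variables, and its constraints may depend on the design but not on the responses. In every fixed dimension $d\ge3$, the worst-case answer is $\Theta(n^2)$, even when second-order cone constraints are allowed. The lower bound holds for an explicit integer design, and with high probability for certain fixed design distributions that put mass on a line. Exact subquadratic programs exist in two other cases. For samples from a bounded density on a cube, $O(n^{2-1/d}\ln^4 n)$ linear inequalities suffice with high probability. For any $n$ distinct points of the planar grid $\{0,\dots,N\}^2$, $O(n^{11/6}\ln^6 N)$ suffice.

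## 1 INTRODUCTION

A convex least squares estimator (LSE) is found by attaching a hyperplane to each of the $n$ design points and requiring each hyperplane to pass below the other fitted values (Afriat, 1967; Kuosmanen, 2008). Balázs et al. (2015, Section 4.3) showed that bounds on the range and the slopes, which keep the risk finite, can be added within the same quadratic program (QP). They identified its $n(n-1)$ pairwise constraints as the practical obstacle, and designed a cutting plane method for them. The worst-case risk of such estimators is now well understood (Kur et al., 2020; Wang, 2026). Here we ask how far the QP can be shortened without changing the estimator.

For one covariate, the constraints between neighboring points suffice. For several covariates, existing methods generate constraints after seeing the responses (Lee et al., 2013; Chen and Mazumder, 2020; Lin et al., 2020), or sparsify and regularize the program (Senapati and Blanchet, 2026). The closest lower bound we know is due to Mirebeau (2016), who showed that convexity on a planar grid takes order $n^2$ inequalities in the function values alone. That count does not settle the question, because auxiliary variables can shorten a description enormously. Once such variables are allowed, we know of no earlier superlinear lower bound, and of no exact subquadratic program for random designs in dimension $d\ge2$.

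We prove that the QP of Balázs et al. has optimal worst-case size, up to a constant factor, in every fixed dimension $d\ge3$ (Theorem 4.1). On an explicit integer design, every linear formulation needs $n(n-7)/16$ inequalities. Second-order cone constraints, of any dimension, weaken this bound by at most a factor of four. A quadratic bound also holds for i.i.d. zero-inflated covariates. For linear formulations, quadratic bounds persist on an open set of designs and when the fitted values are needed only to inverse polynomial accuracy (Theorem 4.2).

The hard designs place many points on or near a line, and use two more dimensions to turn around that line. Both features matter. In any fixed dimension, samples from a bounded density on a cube admit an exact program of size $O(n^{2-1/d}\ln^4 n)$ with high probability (Theorem 4.3). Any $n$ distinct points of $\{0,\dots,N\}^2$ admit one of size $O(n^{11/6}\ln^6N)$ (Theorem 4.4). Thus, among designs with polynomially bounded integer coordinates, the worst case is quadratic exactly when $d\ge3$.

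Our framework is that of Yannakakis (1991). The lower bound constructs a fooling set (see Fiorini et al., 2013). The upper bounds let many blocks of constraints share the same nonnegative variables. We borrow the idea of sharing from work on low-dimensional polytopes by Shitov (2014) and, most directly, Kwan et al. (2022). To use it here, we show that if one block is nearly tight, convexity forces enough slack in the blocks that cross it.

## 2 FORMULATIONS OF LEAST SQUARES PROBLEMS

Fix a design $X=(X_1,\dots,X_n)$ in $\mathbb R^d$. For values $y_i\in\mathbb R$ and slopes $g_i\in\mathbb R^d$, let $\ell_i(x)\doteq y_i+g_i^\top(x-X_i)$. Define
$$
\mathcal A(X)\doteq\big\{(y,g)\ \big|\ y_k\ge \ell_i(X_k)\text{ for all }i\ne k\big\}.
$$
Its projection to $y$, denoted by $\mathcal K(X)$, consists of the vectors $f(X)\doteq(f(X_i))_{i\le n}$ with $f:\mathbb R^d\to\mathbb R$ convex.

The QP of Balázs et al. (2015, equation (3)) minimizes $\sum_i(Y_i-y_i)^2$ over $\mathcal A(X)$ under $O(nd)$ further inequalities. For given $B,L>0$, these enforce $\|g_i\|_\infty\le L$, $y_i\ge-B$, and $\ell_i\le B$ on a rectangular domain. Let $\mathcal F_{B,L}(X)$ be its set of feasible vectors $y$.

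A *formulation of size $r$* of a set $\mathcal F$ is a system of linear equations and $r$ further constraints whose solution set projects onto $\mathcal F$. It is *linear* if these constraints are linear inequalities. It is *conic* if each has the form $\|Av+a\|_2\le b^\top v+c$, where $v$ collects all variables and $A$ has any number of rows. Linear and convex quadratic inequalities are special cases. We do not count variables or equations, and the coefficients may depend on $X$ in any way.

Suppose that minimizing $\sum_i(Y_i-y_i)^2$ over a set $\mathcal F$, which does not depend on $Y$, gives the fitted values of the LSE for every $Y$. Taking $Y\in\mathcal F$, and then $Y\in\mathcal F_{B,L}(X)$, shows that these two sets are equal. So an exact program with this objective is a formulation of $\mathcal F_{B,L}(X)$.

Our lower bounds apply to a wider class of sets. Call $\mathcal F\subseteq\mathcal K(X)$ *admissible* if, for every $y\in\mathcal K(X)$, there are $t>0$ and an affine function $a$ with $ty+a(X)\in\mathcal F$. Examples are $\mathcal F_{B,L}(X)$, $\mathcal K(X)$, and the value vectors of coordinatewise nondecreasing convex functions.

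Our upper bounds are formulations of $\mathcal A(X)$ itself, so they can replace the pairwise constraints of the QP directly. In proving them we identify design points with their indices, and write
$$
M(s,p)\doteq y_p-\ell_s(p)
$$
for the slack of the pair $(s,p)$.

The *cost* of a set $\mathcal E$ of pairs is the least number of nonnegative vectors in $\mathbb R^{\mathcal E}$ whose conic hull contains $M|_{\mathcal E}$ for every $(y,g)\in\mathcal A(X)$. The cost is at most $|\mathcal E|$, and it is monotone and subadditive in $\mathcal E$. If the set of all pairs has cost $r$, with generators forming the columns of $V$, then
$$
\mathcal A(X)=\big\{(y,g)\ \big|\ M=Vw\text{ for some }w\in\mathbb R^r,\ w\ge0\big\}. \tag{1}
$$
This is a linear formulation of size $r$. It has $r+n(d+1)$ variables, so at most that many of its equations need to be kept.

Throughout, $d$ is fixed and constants may depend on it.

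## 3 BOUNDS ON THE SIZE OF FORMULATIONS

We begin with two general tools. The linear part of the first is the standard fooling set bound. Its conic part uses the fact that second-order cones have short chains of faces, in the spirit of Fawzi (2019) and Saunderson (2020).

**Lemma 3.1.** *Let $c_1,\dots,c_q$ be linear functionals, each having minimum zero on $\mathcal F$. Suppose that $y^1,\dots,y^q\in\mathcal F$ satisfy*
$$
c_a(y^a)>0,\qquad c_a(y^b)\,c_b(y^a)=0\quad(a\ne b). \tag{2}
$$
*Then linear formulations of $\mathcal F$ have size at least $q$, and conic formulations have size at least $q/4$.*

*Proof.* See Appendix A.1. □

The second tool gives upper bounds. A *block* $(S,P,\Pi)$ consists of nonempty sets $S,P$ of design points and a polyhedron $\Pi\supseteq P$. Its pairs are $S\times P$. Given $(y,g)\in\mathcal A(X)$ and $t\ge0$, we say that the block is

- *$t$-separated* if some affine function $e$ satisfies $y_p\ge e(p)+t$ for all $p\in P$, and $\ell_s\le e$ on $\Pi$ for all $s\in S$;
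- *$t$-flat* if some affine function $e$ satisfies $y_p\ge e(p)$ for all $p\in P$, and each $s\in S$ has either $\ell_s\le e$ on $\Pi$ or $|\ell_s-e|\le t$ on $\Pi$.

**Theorem 3.1.** *Let $(S_j,P_j,\Pi_j)$, $j\in J$, be blocks with $|S_j|,|P_j|\le b$, where each $\Pi_j$ is an intersection of at most $\kappa$ halfspaces. Let $\mathcal G$ be a family of subsets of $J$, called groups, with each $j$ in at most $R$ groups. Suppose that for every $(y,g)\in\mathcal A(X)$ there are $t\ge0$ and $J_0\subseteq J$ such that*

*(a) each block in $J_0$ is $t$-flat, and is the only member of $J_0$ in some group;*

*(b) each block outside $J_0$ is $2Rt$-separated.*

*Then the cost of $\bigcup_j S_j\times P_j$ is at most $b^2|\mathcal G|+(R+1)(\kappa+2)\,b|J|$.*

*Proof.* Let $\mathcal D_j\subseteq\mathbb R^{S_j\times P_j}$ be the cone of arrays $(s,p)\mapsto v_p+a_s(p)$, where $v_p\ge0$ and each $a_s$ is affine and nonnegative on $\Pi_j$. By Farkas' lemma, $\mathcal D_j$ is generated by at most $|P_j|+(\kappa+1)|S_j|\le(\kappa+2)b$ nonnegative vectors. It contains the nonnegative constants. Write $M_j$ for the slacks of block $j$.

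If block $j$ is $\tau$-separated, then
$$
M_j-\tau=\big(y_p-e(p)-\tau\big)+(e-\ell_s)(p)\in\mathcal D_j. \tag{3}
$$

Suppose instead that it is $t$-flat. Subtracting $e$ from all values and hyperplanes leaves the slacks unchanged, so take $e=0$. Put $\tilde\ell_s\doteq\ell_s$ if $|\ell_s|\le t$ on $\Pi_j$, and $\tilde\ell_s\doteq0$ otherwise. Then
$$
Z_j(s,p)\doteq\min\{y_p,t\}-\tilde\ell_s(p)\ge0,
$$
and
$$
\begin{aligned}
M_j-Z_j&=(y_p-t)_++(\tilde\ell_s-\ell_s)(p)\in\mathcal D_j,\\
2t-Z_j&=(t-y_p)_++\big(t+\tilde\ell_s(p)\big)\in\mathcal D_j.
\end{aligned} \tag{4}
$$

List the pairs of every block, with repetitions, in exactly $b^2$ positions. A vector on one block can then be copied to any other. We use three kinds of generators, none of which depends on $(y,g)$:

1. for each group and each position, the indicator of that position in all blocks of the group;
2. for each group $G$ and each $j\in G$, the generators of $\mathcal D_j$ copied simultaneously to all blocks of $G\setminus\{j\}$;
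3. for each $j$, the generators of $\mathcal D_j$ placed on block $j$.

Their number satisfies the stated bound.

For $j\in J_0$, take a group $G_j$ as in (a). Generators of the first kind place $Z_j$ on all blocks of $G_j$. By (4), those of the second kind add $2t-Z_j$ on $G_j\setminus\{j\}$. The sum is $Z_j$ on block $j$, and the constant $2t$ on the other blocks of $G_j$.

Now sum over $j\in J_0$. The groups $G_j$ are distinct, so a block outside $J_0$ receives a constant of at most $2Rt$. A block $j\in J_0$ receives exactly $Z_j$. By (3) and (4), generators of the third kind supply the remaining slack on every block. Finally, keep one coordinate for each pair. □

## 4 CONVEX REGRESSION

### 4.1 Quadratic lower bounds

The obstruction is a line of design points surrounded by small clusters. A convex function can choose its hyperplane on each cluster separately, and every such hyperplane has to be compared with every point of the line.

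Write points as $(\xi,\zeta)\in\mathbb R\times\mathbb R^{d-1}$, and let $\mathcal L\doteq\{\zeta=0\}$. Distinct unit vectors $\sigma_1,\dots,\sigma_k\in\mathbb R^{d-1}$, with $k\ge2$, define the wedges
$$
W_j\doteq\big\{(\xi,\zeta)\ \big|\ \sigma_j^\top\zeta>\sigma_i^\top\zeta\text{ for all }i\ne j\big\}.
$$

**Lemma 4.1.** *Suppose that $X$ contains $m$ distinct points of $\mathcal L$. Suppose that each $W_j$ contains a set $C_j$ of design points whose affine hull contains $\mathcal L$, and a further design point $s_j$ in the relative interior of $\operatorname{conv}C_j$. Then linear formulations of any admissible set have size at least $mk$, and conic ones have size at least $mk/4$.*

*Proof.* Let the points on the line be $P_p=(\xi_p,0)$, with $\xi_1<\dots<\xi_m$. For each $(j,p)$, the assumptions give a convex combination
$$
s_j=\lambda P_p+\sum_{x\in C_j}\lambda_x x,\qquad\lambda>0.
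$$
Define $c_{j,p}(y)\doteq\lambda y_{P_p}+\sum_x\lambda_xy_x-y_{s_j}$. This functional is nonnegative on $\mathcal K(X)$ and vanishes on affine functions, so its minimum on an admissible set is zero. If $f$ agrees with an affine function $\ell$ on $C_j\cup\{s_j\}$, then
$$
c_{j,p}(f(X))=\lambda\big(f(P_p)-\ell(P_p)\big). \tag{5}
$$

Choose $\tau_p\in(\xi_{p-1},\xi_p)$, where $\xi_0\doteq\xi_1-1$, and define
$$
f_{j,p}(\xi,\zeta)\doteq\max\Big\{\Gamma\sigma_j^\top\zeta,\ \max_{i\ne j}\big(\xi-\tau_p+\Gamma\sigma_i^\top\zeta\big)\Big\}.
$$
For large $\Gamma$, the piece with index $i$ is active on $C_i\cup\{s_i\}$, for every $i$. On $\mathcal L$ the function equals $(\xi-\tau_p)_+$. Hence (5) gives
$$
c_{j',p'}(f_{j,p}(X))>0\iff(j'=j\text{ and }p'\ge p)\ \text{ or }\ (j'\ne j\text{ and }p'<p).
$$

The diagonal entries are positive. Take two distinct indices $(j,p)$ and $(j',p')$. If $j=j'$, name them so that $p'<p$. If $j\ne j'$, name them so that $p'\ge p$. In both cases $c_{j',p'}(f_{j,p}(X))=0$, which proves (2).

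Scaling the functions and adding affine functions moves their value vectors into the admissible set without changing these signs. Lemma 3.1 now applies. □

**Theorem 4.1.** *Let $d\ge3$.*

*(A) For every $n\ge16$, there is a design of $n$ distinct points in $\{0,\dots,n\}^d$ on which linear formulations of any admissible set have size at least $n(n-7)/16$, and conic ones have size at least $n(n-7)/64$.*

*(B) Let the design be i.i.d. from a distribution $\mu$. Suppose that $\mu$ has a nonzero nonatomic part on some line, and dominates a positive multiple of Lebesgue measure on some ball. Then there is $c>0$ such that, for all large $n$, with probability at least $1-e^{-cn}$, conic formulations of any admissible set have size at least $cn^2$.*

*Proof.* (A) Let $k\doteq\lfloor n/8\rfloor$ and $m\doteq n-4k$. Take the points $(p,0,0)$ for $p=1,\dots,m$, together with
$$
C_j\doteq\{(0,1,j),\ (2,1,j),\ (1,3,3j)\},\qquad s_j\doteq(1,2,2j),\qquad j=1,\dots,k.
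$$
Append zero coordinates if $d>3$. The triangle $C_j$ spans a plane through $\mathcal L$ and contains $s_j$ in its relative interior. Lemma 4.1 applies with $\sigma_j$ proportional to $(1,j)$, and $mk\ge n(n-7)/16$.

(B) Choose coordinates in which the line is $\mathcal L$. Except with exponentially small probability, $\mathcal L$ contains $\Omega(n)$ distinct sample points.

Shrink the ball so that $(\zeta_1,\zeta_2)\ne0$ on it. Divide a small fixed interval of the polar angle of $(\zeta_1,\zeta_2)$, around the angle of the center of the ball, into $n$ equal parts. Let $\sigma_j$ be their bisectors. The $j$th open sector lies in $W_j$, and its intersection with the ball contains a box of volume $c_1/n$. Thus $\mu$ is a mixture in which the uniform distribution on these $n$ boxes has a positive weight independent of $n$.

Call a box successful if it receives exactly $d+2$ points from this component, one of which is interior to the simplex spanned by the others. The probability of receiving $d+2$ points is bounded away from zero. Given this, the second event has a positive probability that depends only on $d$, by affine invariance.

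So the expected number of successful boxes is $\Omega(n)$. Changing one observation, together with its mixture label, changes this number by at most two. By the bounded differences inequality, it is $\Omega(n)$ except with exponentially small probability. Apply Lemma 4.1 to the successful boxes, noting that dropping the other $\sigma_j$ only enlarges the wedges. □

Part (B) covers, for example, independent covariates that are each zero with a fixed probability in $(0,1)$ and otherwise uniform on $[0,1]$.

For linear formulations, the obstruction needs neither exact collinearity nor exact fitted values.

**Theorem 4.2.** *Let $d\ge3$ and let $n$ be large.*

*(A) There is a nonempty open set of designs on which linear formulations of any admissible set have size $\Omega(n^2)$.*

*(B) Fix $B,L>0$, and divide the design of Theorem 4.1 (A) by $n$, so that it lies in the domain $[0,1]^d$. There is $C=C(d,B,L)$ with the following property. If least squares over a set $\mathcal F$ gives fitted values within $n^{-C}$, in sup-norm, of those over $\mathcal F_{B,L}(X)$ for every $Y$, then linear formulations of $\mathcal F$ have size at least $n(n-7)/16-1$.*

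*Proof.* See Appendix A.2. □

### 4.2 Designs with a bounded density

The next result includes the uniform design used in the experiments of Balázs et al. (2015). Its blocks are thin tubes through a common point. We show that only tubes whose directions are close to one hyperplane can fail to be separated.

**Theorem 4.3.** *Let $d\ge2$, and let the design be i.i.d. from a bounded density on $[0,1]^d$. With probability at least $1-1/n$, the cone $\mathcal A(X)$ has a linear formulation of size $O(n^{2-1/d}\ln^4n)$. The constant depends only on $d$ and the bound on the density.*

*Proof.* We may assume that $n$ is large. Put $\delta\doteq n^{-1/d}$.

**The blocks.** Consider dyadic cubes of all side lengths $\rho$ with $\rho^d\ge\delta$. Two cubes of equal size are neighbors if their closures meet. By Chernoff's bound, with probability at least $1-1/(2n)$ each smallest cube contains $O(n\delta)$ points. The pairs in equal or neighboring smallest cubes then cost $O(n^2\delta)$.

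Every other pair lies in two cubes $Q,Q'$ of equal side $\rho$ that are not neighbors, but whose parents are. There are $O(\rho^{-d})$ such cube pairs for each $\rho$. Fix one. After scaling by $1/\rho$, translating, and permuting and reflecting coordinates,
$$
Q\subseteq[-2,-\tfrac12]\times[-2,2]^{d-1},\qquad Q'\subseteq[\tfrac12,2]\times[-2,2]^{d-1}.
$$
Let $J\doteq\delta\mathbb Z^{d-1}\cap[-5,5]^{d-1}$. For $z,\omega\in J$, define the tube
$$
T_{z,\omega}\doteq\big\{(\xi,\zeta)\ \big|\ \|\zeta-z-\xi\omega\|_\infty\le2\delta\big\}.
$$
Rounding the intercept and slope of a segment from $Q$ to $Q'$ shows that it lies in one of these tubes.

The block $(z,\omega)$ consists of the design points in $T_{z,\omega}\cap Q$, those in $T_{z,\omega}\cap Q'$, and the polyhedron $\Pi\doteq T_{z,\omega}\cap\{1/2\le\xi\le2\}$. Blocks without pairs are ignored. Each end contains $O(n\rho^d\delta^{d-1})=O(\rho^d/\delta)$ points in expectation, and $\rho^d/\delta\ge1$. There are polynomially many tubes in total. Hence, with probability at least $1-1/(2n)$, every end contains at most
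$$
b=O\big(\rho^d\delta^{-1}\ln n\big)
$$
points. We apply Theorem 3.1 separately for each $z$, and translate $(0,z)$ to the origin.

**The groups.** Put $R\doteq\lceil3\log_2n\rceil$, $\theta\doteq14000R$ and $e_\omega\doteq(1,\omega)$. Let $\mathcal U$ be a $\delta$-net of the $\ell_1$ unit sphere, in the $\ell_1$ norm, with at most $(3/\delta)^d$ elements. For $u\in\mathcal U$, let
$$
J(u)\doteq\{\omega\in J\mid |u^\top e_\omega|\le2\theta\delta\}.
$$
If $J(u)$ is nonempty, one of $|u_2|,\dots,|u_d|$ is bounded away from zero, because $\theta\delta\to0$. Counting along that coordinate gives $|J(u)|\le H/2$ for an integer $H=O(\theta\delta^{2-d})$.

Draw $R$ independent uniformly random maps $J\to\{1,\dots,H\}$, and take their fibers as groups. One map isolates a given $\omega\in J(u)$ from the rest of $J(u)$ with probability at least $1/2$. There are $O(n^2)$ pairs $(u,\omega)$, and $2^{-R}\le n^{-3}$. So we can fix maps for which every $\omega\in J(u)$ is isolated in some group, for every $u$.

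**Flatness.** Let $(y,g)\in\mathcal A(X)$ and $f\doteq\max_i\ell_i$. Subtract a supporting affine function at the origin, so that $f\ge0=f(0)$. For a design point $s\in Q$, put
$$
c_s\doteq-\ell_s(0)\ge0,\qquad h_s\doteq y_s+c_s=g_s^\top s\ge c_s,\qquad\gamma_s\doteq\delta\|g_s\|_1.
$$
Every point $x=(\xi,\zeta)$ of the tube with slope $\omega$ satisfies
$$
|g_s^\top x-\xi\,g_s^\top e_\omega|\le2\gamma_s. \tag{6}
$$
Suppose that $s$ lies in this tube and $x\in\Pi$. Applying (6) at $s$ and at $x$ gives $|\ell_s(x)+c_s+\eta h_s|\le10\gamma_s$ for some $\eta\in[1/4,4]$. Therefore
$$
-5h_s-10\gamma_s\le\ell_s\le-h_s/4+10\gamma_s\quad\text{on }\Pi. \tag{7}
$$

Call $s$ *steep* if $h_s<80\gamma_s$. If $s$ is not steep, then $\ell_s\le-h_s/8\le0$ on $\Pi$. So if no point is steep, all blocks are $0$-separated, and we take $t=0$ and $J_0=\emptyset$.

Otherwise, let $a$ be a steep point with the largest $\gamma_a$, and put $\gamma\doteq\gamma_a>0$. By (7), every block is $t$-flat with $t\doteq410\gamma$ and $e=0$. Moreover, all its points $s$ satisfy
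$$
\ell_s\le-y_s/8+10\gamma\quad\text{on }\Pi. \tag{8}
$$

**Separation.** Choose $u\in\mathcal U$ within $\delta$ of $g_a/\|g_a\|_1$, and set $J_0\doteq J(u)$. For $\omega\notin J_0$, we have $|g_a^\top e_\omega|\ge(2\theta-5)\gamma\ge\theta\gamma$. Since $f\ge\ell_a$ and $c_a<80\gamma$, inequality (6) shows that $f\ge(\theta/2-82)\gamma$ on one end of the tube.

If this end is in $Q'$, then (8) makes the block $(\theta/2-92)\gamma$-separated. If it is in $Q$, then (8) and $y_p\ge0$ make it $(\theta/16-21)\gamma$-separated. Both margins exceed $820R\gamma=2Rt$.

**The count.** By Theorem 3.1, the blocks of one $z$ cost $O(b^2RH+Rb\,\delta^{1-d})$. There are $O(\delta^{1-d})$ values of $z$ and $O(\rho^{-d})$ cube pairs. So the side length $\rho$ contributes
$$
O\big(\delta^{1-2d}(\rho^d\ln^4n+\ln^2n)\big).
$$
We have $\delta^{1-2d}=n^{2-1/d}$. Summing over the $O(\ln n)$ dyadic values of $\rho$ and using (1) proves the claim. □

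### 4.3 Planar designs

In the plane, the design need not be spread out.

**Theorem 4.4.** *For $N\ge2$ and any $n$ distinct points of $\{0,\dots,N\}^2$, the cone $\mathcal A(X)$ has a linear formulation of size $O(n^{11/6}\ln^6N)$, with an absolute constant.*

Write $[a,b,c]\doteq\det(b-a,c-a)$. A *dyadic range* is an interval $[2^k,2^{k+1})$ with $k\in\mathbb Z$, or the set $\{0\}$. We say that a design has *$\Lambda$ scales* if, for every affine function $\varphi$ and every point $o$, each of the sets $\{|\varphi(X_i)|\}_i$ and $\{|[o,X_i,X_k]|\}_{i,k}$ meets at most $\Lambda$ dyadic ranges.

We first treat ordered families of points. The orders are those used to find pairwise crossing segments by Aronov et al. (1994) and Pach et al. (2021).

**Lemma 4.2.** *Suppose that the design has $\Lambda$ scales. Let $\Delta,\Delta'$ be closed nondegenerate triangles strictly separated by a vertical line. Let $S_1,S_2,\ldots\subseteq\Delta$ and $P_1,P_2,\ldots\subseteq\Delta'$ be two lists of at most $2b$ sets, each of at most $b$ design points. Assume that*
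$$
\begin{aligned}
[x,s,s']&>0&&\text{for }x\in\Delta',\ s\in S_i,\ s'\in S_{i'},\ i<i',\\
[x,p,p']&>0&&\text{for }x\in\Delta,\ p\in P_j,\ p'\in P_{j'},\ j<j'.
\end{aligned} \tag{9}
$$
*Then $(\bigcup_iS_i)\times(\bigcup_jP_j)$ has cost $O(\Lambda^6b^3)$.*

*Proof.* After a half turn if necessary, $\Delta$ is on the left.

**The blocks.** Classify the points of $\bigcup_jP_j$ by the dyadic ranges of their three barycentric coordinates in $\Delta'$. There are at most $\Lambda^3$ classes. Restrict the sets $P_j$ to one class, and discard empty sets from both lists.

The closures of the three ranges define a polygon $\Pi_0\subseteq\Delta'$, cut out by six halfplanes. An affine function that is nonnegative on $\Delta'$ is a nonnegative combination of the barycentric coordinates. It therefore varies by at most a factor of two on $\Pi_0$.

Let $o_1,o_2,o_3$ be the vertices of $\Delta$, and let $\sigma_k(x)$ be the slope of the line from $o_k$ to $x$. Let $I_{kj}$ be the smallest interval containing $\sigma_k(P_j)$, and define
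$$
\Pi_j\doteq\{x\in\Pi_0\mid\sigma_k(x)\in I_{kj}\text{ for }k=1,2,3\}.
$$
This polygon contains $P_j$ and is cut out by twelve halfplanes. By (9), for each $k$ the intervals $I_{kj}$ are disjoint and increase with $j$. Writing $\xi$ for the first coordinate, we have
$$
[o_k,x,x']=\big(\xi(x)-\xi(o_k)\big)\big(\xi(x')-\xi(o_k)\big)\big(\sigma_k(x')-\sigma_k(x)\big). \tag{10}
$$
The first two factors vary by at most a factor of two on $\Pi_0$. So the lengths of the intervals meet $O(\Lambda)$ dyadic ranges.

Classify the indices $j$ by the ranges of their three lengths. Split each class into 25 subsequences by taking every 25th member. In total we obtain $O(\Lambda^6)$ subsequences. Fix one and renumber it consecutively.

For $j\ne j'$, the gap between $I_{kj}$ and $I_{kj'}$ contains 24 intervals of at least half the length of $I_{kj}$. By (10),
$$
\operatorname{sign}[o,x,x']=\operatorname{sign}(j'-j),\qquad|[o,x,x']|\ge6\,|[o,x,x'']| \tag{11}
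$$
whenever $o$ is a vertex of $\Delta$, $x,x''\in\Pi_j$ and $x'\in\Pi_{j'}$. Taking convex combinations extends (11) to all $o\in\Delta$.

Sort the blocks $(S_i,P_j,\Pi_j)$ into at most $4b$ diagonals according to the value of $i-j$. We will verify the hypothesis of Theorem 3.1 for one diagonal, viewed as a single group, with $R=1$. Each diagonal then costs $O(b^2)$, which proves the lemma.

**Flatness.** Fix $(y,g)\in\mathcal A(X)$. In a block $(S_i,P_j,\Pi_j)$, choose any $p_0\in P_j$, and let $s_0\in S_i$ maximize $\ell_s(p_0)$. Call $s\in S_i$ *steep* if $\ell_s-\ell_{s_0}$ is positive somewhere on $\Pi_j$. Let $t$ be the maximum of $|\ell_s-\ell_{s_0}|$ on $\Pi_j$ over the steep $s$, or zero if there are none. The block is $t$-flat, with $e=\ell_{s_0}$.

If $y_p-\ell_{s_0}(p)\ge t$ for all $p\in P_j$, the block is also $0$-separated, with $e=\ell_{s_0}+t$. If this happens for every block of the diagonal, we take $J_0=\emptyset$. Otherwise, fix a block and a point $p\in P_j$ with
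$$
y_p-\ell_{s_0}(p)<t,
$$
and let $J_0$ consist of this block.

**Separation.** Let $s_1$ be a steep point attaining $t$, and put $\psi\doteq\ell_{s_1}-\ell_{s_0}$. Since $\psi(s_1)\ge0\ge\psi(s_0)$, the function $\psi$ vanishes at some $o\in\Delta$. Since $\psi(p_0)\le0$ and $s_1$ is steep, it also vanishes at some $x\in\Pi_j$. Thus $\psi$ is a multiple of $[o,x,\cdot\,]$.

Consider another block $(S_{i'},P_{j'},\Pi_{j'})$ of the diagonal. By (11), $\psi$ has constant sign on $\Pi_{j'}$, and $|\psi|\ge6t$ there. Rename $s_0,s_1$ as $s_-,s_+$, in the order for which
$$
\ell_{s_+}-\ell_{s_-}\ge6t\quad\text{on }\Pi_{j'}.
$$
In either order, $y_p-\ell_{s_-}(p)\le2t$.

For $s'\in S_{i'}$ and $x'\in\Pi_{j'}$, Cramer's rule gives the affine combination
$$
x'=\frac{[x',s_-,s']}{[p,s_-,s']}\,p+\frac{[s',p,x']}{[p,s_-,s']}\,s_--\frac{[s_-,p,x']}{[p,s_-,s']}\,s'.
$$
Because $i'-i=j'-j$, all three fractions are positive by (9) and (11). The first is at most two, since $[\,\cdot\,,s_-,s']$ has constant sign on $\Delta'$ and $p,x'\in\Pi_0$.

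The affine function $\ell_{s'}-\ell_{s_-}$ is at most $2t$ at $p$, nonpositive at $s_-$, and nonnegative at $s'$. Hence it is at most $4t$ at $x'$. So $e\doteq\ell_{s_-}+4t$ satisfies $\ell_{s'}\le e$ on $\Pi_{j'}$. Also, $y_{p'}\ge\ell_{s_+}(p')\ge e(p')+2t$ for all $p'\in P_{j'}$. The block is therefore $2t$-separated. □

To find ordered families in a general design, we use the planar case of the partition theorem of Matoušek (1992). It states that, for $2\le k<m$, any $m$ points can be partitioned into classes of size in $[k,2k)$, each contained in a relatively open simplex, such that every line crosses $O(\sqrt{m/k})$ of the simplices. A line crosses a simplex if it meets the simplex without containing it.

*Proof of Theorem 4.4.* By Lemma A.2, it suffices to prove the cost bound $O(\Lambda^6n^{11/6})$ for a design with $\Lambda$ scales, distinct first coordinates, and no three collinear points.

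Split $m$ of the points into halves by a vertical line. We show that the pairs going from one half to the other cost $O(\Lambda^6m^{11/6})$. Recursing on the halves then proves the theorem. We may assume that $m$ is large, and set $b\doteq\lceil m^{1/6}\rceil$.

Apply the partition theorem to each half, with $k=b^2$. The simplices are open triangles, because no three points are collinear. Shrink them to closed triangles that still contain their classes, clip them to lie strictly on their own side of the line, and split any resulting quadrilateral in two. This gives $O(m/b^2)$ classes of at most $2b^2$ points. Each class lies in a closed triangle, and every line meets $O(\sqrt m/b)$ of these triangles.

Take classes $S\subseteq\Delta$ and $P\subseteq\Delta'$ from opposite halves. Partially order $S$ by setting $s\prec s'$ if $[x,s,s']>0$ for all $x\in\Delta'$. Two points are incomparable exactly when their line meets $\Delta'$. Cut a linear extension of this order into consecutive runs of $b$ points, the last possibly shorter. Then delete each point that is incomparable with more than $b$ others.

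If two remaining points are incomparable, every point between them in the linear extension is incomparable with one of them. So fewer than $2b$ points lie between them, and remaining points in runs at least three apart are comparable. Splitting the runs by their index modulo three therefore gives three lists that satisfy the first line of (9).

Do the same for $P$, using $\Delta$. By Lemma 4.2, the remaining pairs cost $O(\Lambda^6b^3)$. Over all pairs of classes, this sums to $O(\Lambda^6m^2/b)$.

It remains to pay for the deleted points. There are $O(mb^2)$ lines through two points of a common class, and each meets $O(\sqrt m/b)$ triangles. So there are $O(m^{3/2}b)$ incomparable pairs in total, over all pairs of classes. These cause $O(m^{3/2})$ deletions, each of which omits at most $2b^2$ pairs. The total cost is
$$
O\big(\Lambda^6m^2/b+m^{3/2}b^2\big)=O\big(\Lambda^6m^{11/6}\big).\qquad\square
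$$

## 5 CONCLUSIONS

In each fixed dimension $d\ge3$, no linear or second-order cone formulation improves on the QP of Balázs et al. (2015) by more than a constant factor in the worst case. On the hard designs, a substantially smaller exact program of this kind must choose its constraints using the responses, as their cutting plane method does. For bounded densities on a cube, and for planar designs of polynomial precision, polynomial savings are possible before any response is seen.

The upper bounds count constraints and variables. Their constraint matrices need not be sparse, and we make no claim about running time. We have not shown that the exponents $2-1/d$ and $11/6$ are optimal, or that the planar bound must depend on $N$. The size of semidefinite formulations also remains open.

# A Appendix

## A.1 Proof of Lemma 3.1

Let $Q$ be the solution set of a formulation of size $r$. Write its constraints as $A_j(v)\in K_j$, where $A_j$ is affine and $K_j$ is a half-line or a second-order cone. View each $c_a$ as a functional on $Q$, and choose a lift $v^a\in Q$ of $y^a$.

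Let $u^a$ be a relative interior point of the nonempty convex set $\{v\in Q\mid c_a(v)=0\}$. Let $\Phi_{aj}$ and $\Psi_{aj}$ be the smallest faces of $K_j$ containing $A_j(u^a)$ and $A_j(v^a)$, respectively. We claim that
$$
c_a(y^b)=0\iff\Psi_{bj}\subseteq\Phi_{aj}\text{ for all }j. \tag{12}
$$
Each side implies that $u^a+\epsilon(u^a-v^b)\in Q$ for small $\epsilon>0$. In turn, this inclusion implies the left side because $c_a\ge0$ on $Q$, and the right side by the definition of a face. This proves (12).

Since $c_a(y^a)>0$, we can assign to each $a$ a constraint $j$ with $\Psi_{aj}\not\subseteq\Phi_{aj}$. Fix $j$. The faces of $K_j$ are $\{0\}$, the boundary rays, and $K_j$ itself. Label $\{0\}$ low and $K_j$ high. Label each of the finitely many relevant boundary rays low or high by an independent fair coin. A high face is never contained in a low face.

Call $a$ selected if $\Phi_{aj}$ is low and $\Psi_{aj}$ is high. If two indices $a\ne b$ were selected, then (12) would give $c_a(y^b)c_b(y^a)>0$, contrary to (2). So at most one index is selected.

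An index assigned to $j$ is selected with probability at least $1/4$, and with probability one if $K_j$ is a half-line. Hence each conic constraint is assigned at most four indices, and each linear constraint at most one. □

## A.2 Proof of Theorem 4.2

**Lemma A.1.** *Let the $q\times q$ matrix $T$, $q\ge2$, be a sum of $r$ nonnegative matrices of rank one. If $T_{ab}T_{ba}<T_{aa}T_{bb}/q^2$ for all $a\ne b$, then $r\ge q$.*

*Proof.* For each $a$, some summand contributes at least $T_{aa}/r$ to the entry $(a,a)$. If $r<q$, the same summand does so for two indices $a\ne b$. It has rank one, so $T_{ab}T_{ba}\ge T_{aa}T_{bb}/r^2$, a contradiction. □

Suppose that $\mathcal F$ has a linear formulation of size $r$. By Farkas' lemma, an affine function that is nonnegative on $\mathcal F$ is, on the lifted polyhedron, a nonnegative combination of the $r$ slacks and the constant one. So a matrix of values of such functions at points of $\mathcal F$ is a sum of at most $r+1$ nonnegative matrices of rank one.

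(A) Let $k\doteq\lfloor n/(2d+4)\rfloor$. Put the vertices of a full-dimensional simplex and one interior point in each of $k$ wedges. Put the remaining $m\ge n/2$ points on $\mathcal L$. In the proof of Lemma 4.1, choose $\lambda$ so small that all $\lambda_x$ are positive.

Keep $\lambda$ and the functions $f_{j,p}$ fixed, and perturb the design. The weights $\lambda_x$ vary continuously and stay positive, so the functionals remain nonnegative on $\mathcal K(X)$ and vanish on affine functions. The matrix $T_{ab}\doteq c_a(f_b(X))$, with $a,b$ ranging over the pairs $(j,p)$, also varies continuously. By (2), it satisfies the hypothesis of Lemma A.1 on a neighborhood of the design. Positive scaling of its columns preserves this hypothesis. Hence $r\ge mk-1$ for every admissible set.

(B) In the design of Theorem 4.1 (A), the angles between the $\sigma_j$ are $\Omega(n^{-2})$. We can therefore take $\Gamma=O(n^5)$, $\lambda=\Omega(1/n)$ and $\tau_p=p-1/2$. Rescale the domain, and multiply the functions by an inverse polynomial in $n$ to get vectors $y^a\in\mathcal F_{B,L}(X)$. They satisfy (2), and for a constant $C_1$,
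$$
c_a(y^a)\ge n^{-C_1},\qquad c_a(y^b)\le2B.
$$

Let $\epsilon\doteq n^{-C}$. Using $Y\in\mathcal F$ as the response shows that every point of $\mathcal F$ is within $\epsilon$ of $\mathcal K(X)$. The coefficients of $c_a$ have $\ell_1$ norm two, so $c_a+2\epsilon\ge0$ on $\mathcal F$. Using $Y=y^b$ gives a point $\hat y^b\in\mathcal F$ within $\epsilon$ of $y^b$.

The entry $T_{ab}\doteq c_a(\hat y^b)+2\epsilon$ lies in $[c_a(y^b),c_a(y^b)+4\epsilon]$. Thus $T_{aa}\ge n^{-C_1}$, and $T_{ab}T_{ba}\le4\epsilon(2B+4\epsilon)$ for $a\ne b$. For large $C$, Lemma A.1 gives $r+1\ge mk\ge n(n-7)/16$. □

## A.3 Perturbation of planar designs

The last part of the next lemma is a form of the lower semicontinuity of nonnegative rank (Bocci et al., 2011).

**Lemma A.2.** *Let $X$ consist of distinct points of $\{0,\dots,N\}^2$, $N\ge2$, and put $X_i^\epsilon\doteq X_i+\epsilon(i,i^2)$. For all small $\epsilon>0$, the design $X^\epsilon$ has distinct first coordinates, no three collinear points, and $O(\ln N)$ scales, uniformly in $\epsilon$. If the set of all pairs has cost at most $r$ for all these designs, then it has cost at most $r$ for $X$.*

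*Proof.* Differences of first coordinates and determinants of triples are polynomials in $\epsilon$ with nonzero leading coefficients. This gives the first two claims.

To count scales, consider any real linear form $\varphi$ on a set of vectors in $\mathbb Z^D\cap[-H,H]^D$. Choose $v_1,v_2,\dots$ from this set, with $v_i$ minimizing $|\varphi|$ outside the span of its predecessors. For a nonzero member $v$, let $i\le D$ be the first index with $v\in\operatorname{span}(v_1,\dots,v_i)$. Minimality and Cramer's rule give
$$
|\varphi(v_i)|\le|\varphi(v)|\le D\cdot D!\,H^D|\varphi(v_i)|.
$$
For fixed $D$ and $H\ge2$, the values $|\varphi(v)|$ therefore meet $O(\ln H)$ dyadic ranges.

An affine function of $X_i^\epsilon$ is a linear form in $(1,X_i,i,i^2)\in\mathbb Z^5$. The determinant $[o,X_i^\epsilon,X_k^\epsilon]$ is a linear form in the tensor product of two such vectors. Since $n\le(N+1)^2$, all entries are $N^{O(1)}$, and the bound on the scales follows.

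Finally, let $V^\epsilon$ be a matrix of $r$ generators for $X^\epsilon$, normalized so that its columns sum to one. Along a sequence $\epsilon\downarrow0$, these matrices converge to a nonnegative matrix $V$.

Let $(y,g)\in\mathcal A(X)$ have positive slacks. For small $\epsilon$ it belongs to $\mathcal A(X^\epsilon)$, with slack vector $V^\epsilon w^\epsilon$ for some $w^\epsilon\ge0$. The entries of $w^\epsilon$ sum to the total slack, which is bounded. Passing to a subsequence shows that the slack vector for $X$ lies in the cone generated by $V$.

This cone is closed. Points with positive slacks are dense in $\mathcal A(X)$, as one sees by adding the values and gradients of a small multiple of $\|x\|_2^2$. So the cone contains every slack vector for $X$. □
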